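\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\s}{\mathsf s}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Gossip opinion dynamics under rare sampling:\\ minimax influence estimation at finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how long a gossip Friedkin--Johnsen network of $n$ agents must be observed before its influence matrix can be estimated. At each step, an agent updates with probability $\beta$ and is sampled, independently, with probability $\rho\le\beta$. Readings are truncated to $b$ binary digits. We consider stable, persistently excited networks in which the degrees of the non-stubborn agents are at most a large constant. For small accuracies $\epsilon$ above a constant multiple of $2^{-b}$, we prove that the minimax observation horizon is
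\[
\min\Big\{\frac{\beta}{\rho^2\epsilon^2},\ \frac{\beta^2}{\rho^3}\Big\},
\]
up to factors polynomial in $b$, $\log(2\beta/\rho)$ and $\log n$. Thus the $t^{-1/2}$ rate of correlation methods is optimal until about time $\beta^2/\rho^3$, when the error drops to the precision of the readings. The lower bound needs no added noise, and it holds even if the graph and all but two weights are known. For exact readings and a small fixed accuracy, the horizon is of order $\beta/\rho^2$, up to a factor $\log n$.
\end{abstract}

\section{Introduction}
Models of opinion formation are usually analyzed for a given matrix of interpersonal influences. In applications this matrix has to be inferred, and only a small fraction of the opinions is recorded. It is therefore useful to know how the necessary observation time depends on the frequency of the interactions and of the measurements.

The question was raised by Ravazzi, Hojjatinia, Lagoa and Dabbene \cite{RHLD} for a gossip version \cite{FRTI} of the Friedkin and Johnsen (F\&J) model \cite{FJ}. A fraction $\beta$ of the agents is active at each step, and each opinion is sampled with probability $\rho$. These authors recover the influence matrix from a Yule--Walker equation. Their Theorem~3 guarantees accuracy $\epsilon$ for the correlations in that equation after a horizon that scales at least as $\beta^{-1}\rho^{-4}\epsilon^{-2}$. The method is developed in \cite{RHLD2} and surveyed in \cite{RDLP}.

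More is known about vector autoregressive (VAR) processes with missing entries \cite{Rao,DD,RTW}. In particular, Dalle and De Castro \cite{DD} showed that the minimax horizon of a Gaussian VAR process scales as $\rho^{-2}\epsilon^{-2}$. For opinion dynamics, there are sample complexity bounds for community recovery from a gossip trajectory \cite{Xing}, and a lower bound for the fully observed voter model \cite{VZ}. We are not aware of an earlier lower bound for the problem of \cite{RHLD}.

The Gaussian lower bound does not transfer to this problem. The only randomness in the gossip dynamics is the choice of who listens to whom. Its transition laws are discrete, and their atoms move with the weights, so arbitrarily close networks can have infinite relative entropy. Indeed, if we read an agent just before and after an update, and also read the partner, we can in general solve for a weight. It is thus unclear whether a rate $t^{-1/2}$ is ever optimal.

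The present work answers this question for stable, persistently excited networks of bounded degree, read at finite precision. We give two estimators. Under independent sampling with $\rho\le\beta$, they need about $\beta/(\rho^2\epsilon^2)$ and $\beta^2/\rho^3$ steps, respectively. Our main result is that the better of the two is optimal, up to logarithmic factors, once the degree bound is a large enough constant. At high accuracy, the exponent of $1/\rho$ is therefore three, a regime which does not occur for Gaussian VAR processes. For exact readings we prove that $\beta/\rho^2$ is the correct order at fixed accuracy.

The main lower bound rests on a smoothing property. We construct an agent whose opinion has finite Fisher information about its weights, even when the complete histories of all the other agents are given. The proof uses Riesz products \cite{Zyg} and Glaeser's inequality \cite{Gla}, within Le Cam's two-point method \cite{Tsy}. The related question of differentiating Bernoulli convolutions in their parameter is studied by Fourier methods in \cite{Fu}. The estimators adapt instrumental variables \cite{SS} and regression by maximum mean discrepancy \cite{AG}.

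\section{Problem formulation}
\subsection{Gossip F\&J dynamics}
Let $\V$ be a set of $n>2$ agents, joined by an undirected graph without loops. Agent $i$ has neighbors $\N_i$, degree $d_i=|\N_i|\ge1$, prejudice $u_i\in[0,1]$ and susceptibility $\lambda_i\in[0,1]$. It is \emph{stubborn} if $\lambda_i=0$. The influence matrix $W$ is nonnegative and row-stochastic, and $W_{ij}=0$ for $j\notin\N_i$. As in \cite{RHLD}, a neighbor may receive weight zero. We write $\Lambda=\mathrm{diag}(\lambda_i)$ and $D=\mathrm{diag}(d_i)$.

The \emph{draw} at time $k$ consists of a uniform subset $\V_k\subseteq\V$ of size $\beta n\ge1$ and of a uniform neighbor $\theta_i(k)\in\N_i$ for each $i$. All these choices are independent. Starting from $x(0)=u$, each active agent $i\in\V_k$ selects $j=\theta_i(k)$ and moves by
\begin{equation}\label{eq:dyn}
x_i(k+1)-x_i(k)=(1-\lambda_i)(u_i-x_i(k))+\lambda_iW_{ij}(x_j(k)-x_i(k)).
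\end{equation}
The other agents do not move. Opinions stay in $[0,1]$, and
\begin{equation}\label{eq:drift}
\E[x(k+1)-x(k)\mid x(0),\dots,x(k)]=\beta\big(\Gamma x(k)+(I-\Lambda)u\big),
\end{equation}
where $\Gamma=\Lambda(I-D^{-1}(I-W))-I$. The expected update matrix is $\overline A=I+\beta\Gamma$.

For an integer $d$ and $\kappa\in(0,1]$, let $\mathcal C(d,\kappa)$ be the class of networks with the following properties.
\begin{itemize}
\item[(C1)] \emph{Sparsity:} $d_i\le d$ whenever $\lambda_i>0$.
\item[(C2)] \emph{Stability:} $\overline A$ is Schur stable and $\|(I-\overline A)^{-1}\|_\infty\le1/(\kappa\beta)$.
\item[(C3)] \emph{Persistent excitation:} $\Sigma=\lim_k\E[x(k)x(k)^\top]$ satisfies $v^\top\Sigma v\ge\kappa\|v\|_2^2$ for every $v$ with $\1^\top v=0$ and at most $2d+1$ nonzero entries.
\end{itemize}
Condition (C2) holds, for instance, if $\max_i\lambda_i\le1-\kappa$. Since $\Lambda$ and $\beta$ determine the row sums of $\overline A$, condition (C3) makes the sparse Yule--Walker problem well conditioned.

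\begin{proposition}\label{prop:forget}
Assume (C2). If two trajectories lie in $[0,1]^n$ at time $k$ and use the same draws during $[k,k+L)$, then, conditionally on their past at time $k$,
\[
\E|x_i(k+L)-x_i'(k+L)|\le2^{1-\kappa\beta L/2}\qquad\text{for all }i.
\]
\end{proposition}
By moving the starting time to $-\infty$ we therefore obtain a \emph{stationary trajectory}, which is a function of the past draws and has second moment $\Sigma$.

Our lower bounds use two examples. Both contain two adjacent stubborn agents $\s_0,\s_1$ with opinions $0$ and $1$, a \emph{listener} $y$, and \emph{sources} $1,\dots,n-3$. A \emph{standard source} has $\lambda_j=1$ and $u_j=0$, and gives weight $1/2$ to each of its neighbors $\s_0,\s_1$. A source adjacent to $y$ gives it weight zero. Hence the listener never affects another agent.

\begin{example}\label{ex:exact}
Let $n\ge5$. Sources $1$ and $2$ have $\lambda_j=1/2$, $u_j=0$ and neighbors $\s_1,y$. The other sources are standard. The listener has $\lambda_y=1/4$, $u_y=1$ and neighbors $1,2$. We consider the two networks in which its weights are $(1,0)$ and $(0,1)$.
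\end{example}

\begin{example}\label{ex:main}
Let $m=2^{15}$ and $n\ge m+3$. All sources are standard. The listener has $\lambda_y=1$, $u_y=0$ and neighbors $1,\dots,m$. For $|\tau|\le1/2$, its weights in network $\tau$ are
\[
w_1=\frac{1+\tau}m,\qquad w_2=\frac{1-\tau}m,\qquad w_3=\dots=w_m=\frac1m.
\]
\end{example}

\begin{proposition}\label{prop:class}
There is an absolute constant $\kappa_0\in(0,1]$ such that, for every $\beta$ and every $\kappa\le\kappa_0/d$, the class $\mathcal C(d,\kappa)$ contains the networks of Example~\ref{ex:exact} if $d\ge2$, and those of Example~\ref{ex:main} if $d\ge m$.
\end{proposition}
Both propositions are proved in Appendix~\ref{app:prop}.

\subsection{Observation models}
We use the two sampling schemes of \cite{RHLD}, with $\rho\in(0,1]$. Both are independent over time and independent of the dynamics.
\begin{itemize}
\item \emph{Independent sampling:} each agent is read with probability $\rho$, independently of the others.
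\item \emph{Intermittent observations:} with probability $\rho$ all agents are read, and otherwise none is.
\end{itemize}
A reading of agent $i$ at time $k\in\{1,\dots,t\}$ reports $i$, $k$ and $2^{-b}\lfloor2^bx_i(k)\rfloor$, where $b\ge1$. The value $b=\infty$ stands for the exact readings of \cite{RHLD}. The relevant parameter is the number of readings per update, capped at one:
\[
\nu=\min\{1,\rho/\beta\}.
\]

An estimator knows $n,\beta,\rho,\Lambda,u,d,\kappa$, but neither $W$ nor the graph. We call it \emph{$\epsilon$-accurate} if
\[
\max_{i,j}\lambda_i|\widehat W_{ij}-W_{ij}|\le\epsilon .
\]
The factor $\lambda_i$ reflects the fact that $W$ enters \eqref{eq:dyn} only through $\Lambda W$. The \emph{minimax horizon} $t^\star$ is the least $t$ for which some estimator, possibly randomized, is $\epsilon$-accurate with probability at least $2/3$ on every network of $\mathcal C(d,\kappa)$.

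\section{Influence estimation}
\subsection{Estimating averages over time windows}\label{sec:windows}
The constants $c_0,c_1\le1\le C_0$ below depend only on $d$ and $\kappa$, and are fixed in Appendix~\ref{app:upper}. Put $h=\lceil c_0/\beta\rceil$ and $L=\lceil C_0/\beta\rceil$. We divide time into consecutive blocks $[T-L,T+2h)$. Each block contains three windows of $h$ integers,
\[
I_0=(T-h,T],\qquad I_1=[T,T+h),\qquad I_2=[T+h,T+2h).
\]
Take a list of $r\le3$ pairs (agent, window), and a function $F$ of the corresponding opinions and times. The \emph{window average} $\langle F\rangle$ is the mean of $F$ over independent uniform times in the listed windows.

To estimate it, we assign to each reading a random nonempty subset of three colors. We do this so that the colors form three independent sampling patterns of rate $1-(1-\rho)^{1/3}$. For the $a$th pair of the list, we pick a uniform reading of color $a$ of that agent in that window. All $r$ readings exist with probability $\pi^r$, where
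\[
\pi=1-(1-\rho)^{h/3}.
\]
In that case their times are independent and uniform, and we record $\pi^{-r}F$. Otherwise we record zero. The estimate is the mean of these records over all complete blocks.

For intermittent observations, we color whole snapshots, and pairs with the same window share one time. Then $r$ is replaced by the number of distinct windows, which will be at most two.

\subsection{Estimating the influence matrix}
We treat each agent $i$ with $\lambda_i>0$ separately. A \emph{candidate} $w$ consists of a nonempty set $\N\subseteq\V\setminus\{i\}$ with $|\N|\le d$, and of a probability vector on $\N$ whose entries are multiples of $1/\lceil1/(c_1\epsilon)\rceil$. Let $\Gamma(w)$ be the corresponding row of $\Gamma$. Below, $k_a$ denotes a time in $I_a$.

\paragraph{Correlation estimator.} For $j\in\V$ define
\[
g_j(w)=\Big\langle x_j(k_0)\Big[x_i(k_2)-x_i(k_1)-\beta\sum_{l=k_1}^{k_2-1}\big(\Gamma(w)x(l)+(1-\lambda_i)u_i\big)\Big]\Big\rangle .
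\]
After averaging, time $l$ has weight $p_l=\Pp(k_1\le l<k_2)$ in the inner sum, and $\sum_lp_l=h$. For any agent $j'$,
\[
\beta\sum_lp_lx_{j'}(l)=\beta h\,\big\langle p_{k_1}x_{j'}(k_1)+p_{k_2}x_{j'}(k_2)\big\rangle .
\]
So $g_j(w)$ is a linear combination of window averages of at most two opinions. We estimate each of them, and return a candidate minimizing $\max_j|\widehat g_j(w)|$.

\paragraph{Increment estimator.} This estimator fits the whole distribution of the increment \eqref{eq:dyn}. Put $\zeta=\sqrt\kappa\,\epsilon/(4d)$ and
\begin{gather*}
\Phi(a)=\zeta^{-1/2}\big(\1_{[a,a+\zeta)}-\1_{[0,\zeta)}\big)\in L^2(\mathbb R),\\
a_j=(1-\lambda_i)(u_i-x_i)+\lambda_iw_j(x_j-x_i).
\end{gather*}
With a dot denoting the $L^2$ inner product, define
\[
S(w)=\frac1{|\N|^2}\sum_{j,j'\in\N}\big\langle\Phi(a_j)\cdot\Phi(a_{j'})\big\rangle
-\frac2{\beta h|\N|}\sum_{j\in\N}\big\langle\Phi(x_i(k_2)-x_i(k_1))\cdot\Phi(a_j)\big\rangle .
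\]
Here $a_j$ is evaluated at $x_i(k_1)$ and at an opinion of $j$ in $I_1$. Each term involves three opinions and at most two windows. We estimate the terms and return a candidate minimizing $\widehat S(w)$.

For fixed $d$, both searches run over a number of candidates polynomial in $n/\epsilon$.

\section{Theoretical results}
We first state the performance of the estimators. The proof is in Appendix~\ref{app:upper}, and it also applies to directed graphs.

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $d,\kappa$ there are $C,c_1>0$ with the following property. Let $\epsilon,\delta\in(0,1/2)$ and $2^{-b}\le c_1\epsilon$, where $b=\infty$ is allowed. On every network of $\mathcal C(d,\kappa)$, each of the following estimators is $\epsilon$-accurate with probability at least $1-\delta$:
\begin{itemize}
\item[(a)] the correlation estimator, under either sampling scheme, if
\[
t\ge\frac{C}{\beta\nu^2\epsilon^2}\log\frac n\delta;
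\]
\item[(b)] the increment estimator, if
\[
t\ge\frac C{\beta\nu^r}\log\frac n{\epsilon\delta},
\]
where $r=3$ for independent sampling and $r=2$ for intermittent observations.
\end{itemize}
\end{theorem}

At fixed accuracy, the dependence of (a) on $\beta$ and $\rho$ is optimal for independent sampling, even with exact readings. This follows from Example~\ref{ex:exact}; see Appendix~\ref{app:exact}.

\begin{theorem}[Exact readings]\label{thm:exact}
Let $d\ge2$, $\kappa\le\kappa_0/d$, $n\ge5$ and $\epsilon<1/8$. Under independent sampling with $b\le\infty$,
\[
t^\star\ge\frac1{96\,\beta\nu^2}.
\]
\end{theorem}

Our main result accounts for the accuracy as well. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}[Finite precision]\label{thm:main}
Let $d\ge2^{15}$, $\kappa\le\kappa_0/d$, $n\ge2^{15}+3$, $0<\epsilon\le2^{-18}$ and $b<\infty$. Put $\ell=b+\log_2(2/\nu)$. There is an absolute constant $c>0$ such that
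\begin{align}
t^\star&\ge\frac c\beta\min\Big\{\frac1{\ell\,\nu^2\epsilon^2},\ \frac1{\ell^2\nu^3}\Big\}&&\text{for independent sampling},\label{eq:low1}\\
t^\star&\ge\frac c\beta\min\Big\{\frac1{\nu\epsilon^2},\ \frac1{\ell\,\nu^2}\Big\}&&\text{for intermittent observations}.\label{eq:low2}
\end{align}
These horizons are needed even to distinguish the two networks $\pm2m\epsilon$ of Example~\ref{ex:main}.
\end{theorem}

Theorems~\ref{thm:upper} and \ref{thm:main} together give the following.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, let $2^{-b}\le c_1\epsilon$. For independent sampling,
\[
\frac c{\ell^2}\,\Psi\le t^\star\le C\,\Psi\log\frac n\epsilon,\qquad\text{where }\ \Psi=\frac1\beta\min\Big\{\frac1{\nu^2\epsilon^2},\frac1{\nu^3}\Big\}.
\]
For intermittent observations and $\epsilon\le\sqrt\nu$, the same holds with $\Psi=1/(\beta\nu^2)$.
\end{corollary}

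We note three consequences for independent sampling with $\rho\ll\beta$, ignoring logarithmic factors.

First, the horizon $\beta^{-1}\rho^{-4}\epsilon^{-2}$ can be reduced to $\beta\rho^{-2}\epsilon^{-2}$. For $\epsilon\ge\sqrt{\rho/\beta}$, no estimator does better.

Second, the minimax error has a transition. It decays as $t^{-1/2}$ until it reaches $\sqrt{\rho/\beta}$, at time $\beta^2/\rho^3$. When $2^{-b}$ is much smaller than this level, the error then falls to $O(2^{-b})$.

Third, $\Psi$ increases with $\beta$ in this range. Faster mixing makes estimation harder, and for a given $\rho$ the value of $\Psi$ is smallest at $\beta=\rho$.

The mechanism behind \eqref{eq:low1} is as follows. Readings of $y$, $1$ and $2$ fall into nearly independent clusters of duration about $\ell/\beta$. A cluster of one reading has the same law in the networks $\pm\tau$, by symmetry. A cluster of two readings carries information $O(\tau^2)$, by the smoothing property. Clusters of three readings take about $\beta^2/\rho^3$ steps to appear.

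\section{Concluding remarks}
We have determined, up to logarithmic factors, the minimax horizon for influence estimation in stable, excited gossip F\&J networks with a large constant degree bound, under independent sampling at finite precision. Correlation methods are optimal until about time $\beta^2/\rho^3$, and fitting the increments is optimal afterwards. The constants, including the degree $2^{15}$, are not optimized, so the results describe scaling and not practical sample sizes.

Some cases remain open. Theorem~\ref{thm:main} needs $b<\infty$. An exact opinion of a standard source encodes all its earlier values, and such processes are not strongly mixing \cite{And}. We do not know whether the cubic term is necessary in exact arithmetic, or for small degrees. For intermittent observations, our bounds do not match when $\epsilon\gg\sqrt\nu$.

\begin{appendices}
\section{Proof of Propositions~\ref{prop:forget} and \ref{prop:class}}\label{app:prop}
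\begin{proof}[Proof of Proposition~\ref{prop:forget}]
At each step, the difference of the trajectories is multiplied by an independent nonnegative matrix with mean $\overline A$. The expectation in question is therefore at most $\|\overline A^L\|_\infty$. The vectors $\overline A^L\1$ are entrywise nonincreasing in $L$, and by (C2) their sum is at most $\1/(\kappa\beta)$. Hence $\|\overline A^L\|_\infty\le1/(\kappa\beta(L+1))$, which is at most $1/2$ for $L=\lfloor2/(\kappa\beta)\rfloor$. Submultiplicativity gives the claim.
\end{proof}

We next describe a standard source $j$ in the stationary trajectory. We say that it \emph{halves} at time $k$ if it is active and selects a stubborn agent. It then moves from $x_j$ to $x_j/2$ or $(x_j+1)/2$, with equal probabilities. At other times it does not move. Thus the binary digits of $U_j=x_j(0)$ list the selected stubborn opinions, most recent first. Given the active sets and the halving times, the $U_j$ are independent and uniform on $[0,1]$. For $k<0$,
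\begin{equation}\label{eq:digits}
x_j(k)=\{2^{n_j(k)}U_j\}\quad\text{almost surely},
\end{equation}
where $n_j(k)$ counts the halvings in $[k,0)$ and $\{\cdot\}$ is the fractional part.

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Condition (C1) is clear. For (C2), solve $-\Gamma z=\1$ for the stubborn agents, then the sources, then the listener. In Example~\ref{ex:main} the values are $1$, then $1+d_j\le4$, then $m+4$. In Example~\ref{ex:exact} all values lie in $[1,3]$. Since $z>0$ and $\overline Az=z-\beta\1$, the matrix $\overline A$ is stable and $\|(I-\overline A)^{-1}\|_\infty\le(m+4)/\beta$.

For (C3), let $x=x(0)$ be stationary and put $\sigma^2=\E(v^\top x)^2$. The constants below are absolute. Condition on all draws except the neighbor selected at the last update of $y$. Then only $x_y$ is random, and its expected conditional variance is bounded below:
\begin{itemize}
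\item In Example~\ref{ex:exact}, the two outcomes differ by at least $1/16$, because $x_y\ge3/4$ and $x_1,x_2\le1/2$ at all times.
\item In Example~\ref{ex:main}, sources $3$ and $4$ each have probability $1/m$ of being selected, and the two outcomes have mean square difference $1/(6m^2)$.
\end{itemize}
Thus $|v_y|\le C\sigma$, and so $\E(v^\top x-v_yx_y)^2\le C\sigma^2$.

Given the active sets, the sources are independent. A standard source has variance $1/12$. Sources $1,2$ of Example~\ref{ex:exact} have variance at least $1/64$, since their last update gives either $1/2$ or a value at most $1/4$, with equal probabilities. Hence $\sum_{j=1}^{n-3}v_j^2\le C\sigma^2$. By sparsity, $|\E\,v^\top x|\le\sigma$ now gives $|v_{\s_1}|\le C\sqrt d\,\sigma$. Finally, $\1^\top v=0$ gives the same bound for $v_{\s_0}$. Therefore $\|v\|_2^2\le Cd\sigma^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
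In this appendix, constants depend only on $d$ and $\kappa$. We fix $C_0$ first, then $c_0$, then $c_1$. Note that $c_0\le\beta h\le2$, $\beta(h-1)\le c_0$ and $\pi\ge1-e^{-\rho h/3}\ge c\nu$. A block has length at most $C/\beta$.

Fix a row $i$. Let $w^*$ be the true row, with neighbor set $\N_i$. There is a candidate $w^\circ$ with the same set and $\|w^\circ-w^*\|_\infty\le c_1\epsilon$. For a candidate $w$, put $v^\top=\Gamma(w^*)-\Gamma(w)$. This vector has zero sum and at most $2d+1$ nonzero entries. For $j\ne i$,
\[
\lambda_i(w_j^*-w_j)=d_iv_j+(d_i-|\N|)\frac{\lambda_iw_j}{|\N|},\qquad
|v_i|=\lambda_i\frac{|d_i-|\N||}{d_i|\N|}.
\]
Hence $\lambda_i\|w-w^*\|_\infty\le2d\|v\|_2$. It suffices to show that the selected candidate has $\|v\|_2\le\epsilon/(2d)$.

Write $\E'$ and $\Pp'$ for conditioning on the past at the start of a block. Apply Proposition~\ref{prop:forget}, with $x'$ started from an independent stationary state. For $C_0$ large enough, this gives
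\begin{equation}\label{eq:excite}
\E'(v^\top x(T))^2\ge v^\top\Sigma v-4\|v\|_1^2\,2^{-\kappa\beta L/2}\ge\frac\kappa2\|v\|_2^2 .
\end{equation}

We use Freedman's inequality \cite{Fre}: a martingale with increments bounded by $R$ and total conditional variance at most $V$ deviates by $s$ or more with probability at most $2\exp(-s^2/(2V+2Rs))$. If $|F|\le2$, a record of Section~\ref{sec:windows} is bounded by $2\pi^{-r}$ and has conditional second moment at most $4\pi^{-r}$. Its conditional mean is $\E'\langle F\rangle$, evaluated at truncated opinions. So, with $B$ blocks and $s\le1$, the estimate is within $s$ of the average of these conditional means, except with probability
\begin{equation}\label{eq:conc}
2\exp(-cB\nu^rs^2).
\end{equation}

\begin{proof}[Proof of (a)]
Since $k_0\le k_1$, equation \eqref{eq:drift} gives
\[
\E'g_j(w)=\beta\sum_lp_l\,\E'\big[\langle x_j(k_0)\rangle\,v^\top x(l)\big].
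\]
In particular, $|\E'g_j(w^\circ)|\le Cc_1\epsilon$. Let $p_l>0$. On the support of $v$, both $x(k_0)$ and $x(l)$ equal $x(T)$, except with probability at most $3(2d+1)\beta(h-1)\le3(2d+1)c_0$. For small $c_0$, inequality \eqref{eq:excite} therefore yields
\begin{equation}\label{eq:coercive}
\sum_jv_j\,\E'g_j(w)\ge\frac{\kappa c_0}4\|v\|_2^2 .
\end{equation}

Let $\overline g_j(w)$ be the average of $\E'g_j(w)$ over the blocks. Over all rows and candidates, the $g_j(w)$ are combinations of the same $O(n^2)$ window averages, with coefficients of bounded $\ell_1$ norm. Truncation changes each average by at most $2c_1\epsilon$. Apply \eqref{eq:conc} with $s=c_1\epsilon$ and $r\le2$. Under the hypothesis on $t$, with probability at least $1-\delta$ we have $|\widehat g_j(w)-\overline g_j(w)|\le Cc_1\epsilon$ for all $i,j,w$.

Comparison with $w^\circ$ shows that the minimizer has $\max_j|\overline g_j(w)|\le Cc_1\epsilon$. By \eqref{eq:coercive}, it satisfies $\|v\|_2\le C'c_1\epsilon$, with $C'$ independent of $c_1$. We take $c_1\le1/(2dC')$.
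\end{proof}

\begin{proof}[Proof of (b)]
We have $\Phi(0)=0$, $\|\Phi(a)\|^2\le2$ and $\|\Phi(a)-\Phi(a')\|^2\le2|a-a'|/\zeta$. Condition on $x(T)=x$. Let $\mu_w$ be the law of $a_j=a_j(x)$ for a uniform $j\in\N$, and let $M_w=\int\Phi\,d\mu_w$. We claim that
\begin{equation}\label{eq:score}
\E[S(w)\mid x(T)=x]=\|M_w-M_{w^*}\|^2-\|M_{w^*}\|^2+O(c_0),
\end{equation}
where the implied constant depends only on $d$.

If $h=1$ there is no error, since $\Phi(x_i(T+1)-x_i(T))$ has mean $\beta M_{w^*}$. Let $h\ge2$, so that $\beta h\le2c_0$. The first part of $S(w)$ has mean $\|M_w\|^2+O(c_0)$. For a term of the second part, let $Z$ count the activations of agents of $\{i,j\}\cup\N_i$ during $I_1\cup I_2$. If $Z\le1$, the inner product in that term equals
\[
\sum_{k=k_1}^{k_2-1}\1(i\in\V_k)\,\Phi\big(a^*_{\theta_i(k)}(x)\big)\cdot\Phi(a_j(x)),
\]
where $a^*$ uses the true weights. The mean of this expression is $\beta h\,M_{w^*}\cdot\Phi(a_j(x))$. If $Z\ge2$, the two quantities differ by at most $2+2Z\le3Z(Z-1)$. Two given distinct activations occur together with probability at most $\beta^2$, so $\E Z(Z-1)\le(2(d+2)\beta h)^2$. Dividing by $\beta h$ proves \eqref{eq:score}.

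Suppose now that $\|v\|_2>\epsilon/(2d)$. From \eqref{eq:excite} and $(v^\top x)^2\le(2d+1)\|v\|_2^2$ we get
\[
\Pp'\big(|v^\top x(T)|>\zeta\big)\ge\Pp'\Big(|v^\top x(T)|>\frac{\sqrt\kappa}2\|v\|_2\Big)\ge\frac\kappa{4(2d+1)}.
\]
The number $v^\top x$ is the difference of the means of $\mu_{w^*}$ and $\mu_w$. If its modulus exceeds $\zeta$, then every partition of $\mathbb R$ into intervals of length $\zeta$ has a cell to which the two laws give different masses. These masses differ by at least $d^{-2}$. Moreover,
\[
(M_w-M_{w^*})(s)=\zeta^{-1/2}(\mu_w-\mu_{w^*})\big((s-\zeta,s]\big).
\]
Integrating over the shift of the partition gives $\|M_w-M_{w^*}\|^2\ge d^{-4}$. Hence, in every block,
\[
\E'\|M_w-M_{w^*}\|^2\ge\Delta:=\frac\kappa{4(2d+1)d^4},\qquad\text{whereas}\qquad\|M_{w^\circ}-M_{w^*}\|^2\le Cc_1 .
\]

Truncation changes a score by at most $C\sqrt{c_1}/c_0$. We choose $c_0$ and then $c_1$ so small that, in every block, the conditional mean of the truncated score of $w$ exceeds that of $w^\circ$ by at least $\Delta/2$. Over all rows and candidates there are at most $(n/\epsilon)^C$ terms. By \eqref{eq:conc} with a small constant $s$, with probability at least $1-\delta$ every $\widehat S(w)$ is within $\Delta/8$ of its averaged conditional mean. No candidate with $\|v\|_2>\epsilon/(2d)$ is then selected.
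\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Suppose that two networks share $\Lambda$ and $u$, and that their matrices $\Lambda W$ differ by more than $2\epsilon$ in some entry. An estimator can be $\epsilon$-accurate with probability $2/3$ on both only if the laws of the data have total variation distance $\TV\ge1/3$.

In both examples, use the same draws for the two networks. The data then coincide if $y$ is never active or never read. Hence
\begin{equation}\label{eq:trivial}
\TV\le t\min\{\beta,\rho\}=t\beta\nu .
\end{equation}
To \emph{swap} a draw means to exchange the activations and selections of sources $1$ and $2$, and to exchange the labels $1$ and $2$ in the selection of $y$. Swapping preserves the law of a draw.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The two matrices $\Lambda W$ of Example~\ref{ex:exact} differ by $1/4$ in an entry. Let $J(k)$ be the shortest interval $[l,k)$, $l\ge0$, in which both sources $1,2$ select $\s_1$, and afterwards $y$ selects each of these sources. If there is none, put $J(k)=[0,k)$. In both networks, the opinions of $1,2,y$ at time $k$ are determined by the draws in $J(k)$. Each of the four required events has probability $\beta/2$ per step, so $\E|J(k)|\le8/\beta$.

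Fix the sampling pattern, and let $\mathcal J$ be the union of the $J(k)$ over the times at which $y$ is read. Drive the second network by the draws of the first, swapped at the times in $\mathcal J$. Whether $l\in\mathcal J$ depends only on the draws after time $l$. Revealing the draws backwards in time, we see that the new draws have the correct joint law.

By symmetry, all readings of $y$ agree in the two networks. So do the readings of the agents other than $1,2,y$. A reading of source $1$ or $2$ at time $k'$ agrees unless $J(k')$ meets $\mathcal J$. If $J(k')$ meets $J(k)$, then $|J(\max\{k,k'\})|>|k-k'|$. Averaging over the sampling pattern gives
\[
\TV\le2\rho^2\sum_{k,k'\le t}\Pp\big(|J(\max\{k,k'\})|>|k-k'|\big)\le\frac{32\,t\rho^2}\beta .
\]
Together with \eqref{eq:trivial}, this gives $\TV\le32t\beta\nu^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
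We work with Example~\ref{ex:main}. Since $m=2^{15}$ is fixed, all constants in this appendix are absolute. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\TV\le H$, that $H^2$ is subadditive over independent components, and that $H$ does not increase under measurable maps \cite{Tsy}.

\begin{lemma}[Riesz products]\label{lem:riesz}
Let $U$ be uniform on $[0,1]$. Let $0\le n_1\le\dots\le n_r$ be integers, and let $\omega_1,\dots,\omega_r\ge\omega>0$ satisfy $\omega_{a+1}2^{n_{a+1}}\ge3\,\omega_a2^{n_a}$. Then, for all real $\alpha_1,\dots,\alpha_r$,
\[
\E\prod_{a=1}^r\frac{3+\cos(\omega_a\{2^{n_a}U\}+\alpha_a)}4\le\Big(\frac34\Big)^r+\frac4\omega .
\]
\end{lemma}
\begin{proof}
Write each factor as $\frac34+\frac18e^{\mathrm i\vartheta_a}+\frac18e^{-\mathrm i\vartheta_a}$ and expand. We obtain a convex combination of exponentials, in which the trivial term has weight $(3/4)^r$. In any other term, let $a$ be the largest index that occurs. On each dyadic interval of length $2^{-n_a}$, its phase is affine in $U$, with slope of modulus at least
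\[
\omega_a2^{n_a}\big(1-\tfrac13-\tfrac19-\cdots\big)=\omega_a2^{n_a}/2 .
\]
Its mean over each such interval therefore has modulus at most $4/\omega_a$.
\end{proof}

Consider the stationary trajectory. In this appendix, $k_1>k_2>\cdots$ are the negative times at which $y$ is active, $k_0=0$, and $\theta_q$ is the source selected by $y$ at time $k_q$. Then
\begin{equation}\label{eq:series}
x_y(0)=\sum_{q\ge1}\gamma_q(\tau)\,x_{\theta_q}(k_q),\qquad\gamma_q(\tau)=w_{\theta_q}\prod_{q'<q}(1-w_{\theta_{q'}}).
\end{equation}
The coefficient $\gamma_q$ is a product of $q$ affine functions of $\tau$. For $|\tau|\le1/2$, their values and slopes have modulus at most $1-1/(2m)$. Hence
\begin{equation}\label{eq:gamma}
|\partial_\tau^p\gamma_q|\le q^p\big(1-\tfrac1{2m}\big)^q\qquad(p\ge0).
\end{equation}

Group the sources $3,\dots,m$ into \emph{couples} $\{3,4\},\dots,\{m-1,m\}$. The \emph{type} of $q$ is $\theta_q$ if $\theta_q\le2$, and is the couple containing $\theta_q$ otherwise. Let $\mathcal H$ be generated by the types, the active sets at all times, and the selections of the sources at all times. The law of these variables does not depend on $\tau$. They determine the $\gamma_q(\tau)$ and the complete trajectories of all sources.

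Given $\mathcal H$, the choices within the couples are independent and fair. So the conditional characteristic function of $x_y(0)$ is
\[
\phi(\xi,\tau)=\prod_{q\ge1}\psi_q,\qquad\psi_q=\E\big[e^{\mathrm i\xi\gamma_q(\tau)x_{\theta_q}(k_q)}\mid\mathcal H\big].
\]
Put $\chi_q=(1+|\psi_q|^2)/2$, so that $|\psi_q|\le\chi_q$ and $1/2\le\chi_q\le1$. If $q$ has type $\{j,j+1\}$, then
\begin{equation}\label{eq:chi}
\chi_q=\frac{3+\cos\big(\omega_q(x_j(k_q)-x_{j+1}(k_q))\big)}4,\qquad\omega_q=|\xi|\gamma_q(\tau).
\end{equation}

\begin{lemma}[Fourier decay]\label{lem:decay}
For all $\xi\in\mathbb R$ and $|\tau|\le1/2$, we have $\E\prod_q\chi_q\le C(1+|\xi|)^{-5}$.
\end{lemma}
\begin{proof}
We may assume $|\xi|\ge2^{10}$. Put $N=\lfloor\frac1{10}\log_2|\xi|\rfloor$. We shall find many couples to which Lemma~\ref{lem:riesz} applies with at least $N/16$ factors.

\emph{Step 1: good epochs.} Epoch $e\ge1$ consists of the indices $2m(e-1)<q\le2me$. Call it \emph{good} if both of the following hold:
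\begin{itemize}
\item[(i)] each source $j\le m$ halves at least $m/4$ times in $[k_{2me-m},k_{2m(e-1)})$;
\item[(ii)] at least $m/8$ different couples occur as types of the indices $2me-m<q\le2me$.
\end{itemize}
The strings of draws in the gaps $[k_q,k_{q-1})$ are independent and identically distributed. Hence different epochs are good independently.

Go backwards from $k_{q-1}-1$ to the first time at which $y$ or $j$ is active. This time lies in $[k_q,k_{q-1})$. By exchangeability, $j$ is active then with probability at least $1/2$. So $j$ halves in each gap with probability at least $1/3$. By Hoeffding's inequality, (i) fails with probability at most $me^{-m/72}$.

If (ii) fails, then $m$ selections all lie in a set of $m/4$ sources, made of $1$, $2$ and $m/8-1$ couples. This has probability at most $2^{m/2}4^{-m}$. For $m=2^{15}$, an epoch is thus bad with probability at most $2^{-204}$. The probability that more than $N/4$ of the first $N$ epochs are bad is at most
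\begin{equation}\label{eq:bad}
2^N2^{-204N/4}=2^{-50N}\le C|\xi|^{-5}.
\end{equation}

\emph{Step 2: selection of indices.} Condition on the active sets, the halving times and the types. Suppose that at most $N/4$ of the first $N$ epochs are bad. Consider the walk that moves by $+1$ at good epochs and by $-1$ at bad ones. It reaches height $r=\lceil N/2\rceil$ by epoch $N$. Mark the epochs at which it first reaches $1,\dots,r$. The marked epochs are good. If $e<e'$ are marked, then more than half of the epochs in $(e,e']$ are good.

From the second half of each marked epoch, retain $m/8$ indices whose types are distinct couples. In total $rm/8$ indices are retained, at most $r$ for each couple. The couples with fewer than $r/8$ retained indices account for at most $rm/16$ of them. So at least $m/16$ couples have at least $r/8\ge N/16$ retained indices each. Fix $m/16$ such couples.

\emph{Step 3: lacunarity.} All weights are at most $3/(2m)$, and $(1-\frac3{2m})^{2m}\ge2^{-5}$. Every retained index therefore satisfies
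\[
\omega_q\ge|\xi|\,2^{-5N}/m\ge|\xi|^{1/2}/m .
\]
Let $q<q'$ be retained for the same couple $\{j,j+1\}$, in epochs $e<e'$. Then
\[
\omega_{q'}/\omega_q\ge2^{-5(e'-e+1)}\ge2^{-10(e'-e)} .
\]
The interval $[k_{q'},k_q)$ contains the intervals in (i) of all the epochs in $(e,e']$. Hence
\[
n_j(k_{q'})-n_j(k_q)\ge m(e'-e)/8 .
\]
It follows that $\omega_{q'}2^{n_j(k_{q'})}\ge3\,\omega_q2^{n_j(k_q)}$.

\emph{Step 4: averaging.} Condition also on $U_{j+1}$ for each fixed couple $\{j,j+1\}$. The corresponding $U_j$ remain independent and uniform. Keep the factors $\chi_q$ of the retained indices of these couples, and bound the others by one. By \eqref{eq:digits}, \eqref{eq:chi} and Lemma~\ref{lem:riesz}, the conditional mean of $\prod_q\chi_q$ is at most
\[
\Big((3/4)^{N/16}+4m|\xi|^{-1/2}\Big)^{m/16}\le C\big((3/4)^{128N}+|\xi|^{-1024}\big)\le C|\xi|^{-5},
\]
because $(3/4)^{128}<2^{-50}$. Adding \eqref{eq:bad} completes the proof.
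\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $R_\tau$ be the conditional law of $x_y(0)$ given $\mathcal H$, in the stationary trajectory of network $\tau$. For $|\tau|\le1/4$,
\[
\E\,H^2(R_\tau,R_{-\tau})\le C\tau^2 .
\]
Moreover, the unconditional law of $x_y(0)$ has a density bounded by $C$.
\end{lemma}
\begin{proof}
Let $p\le3$. In the Leibniz expansion of $\partial_\tau^p\prod_q\psi_q$, each term differentiates at most three factors. Since $\chi_q\ge1/2$, the product of the other factors has modulus at most $8\prod_q\chi_q$. The derivatives of the factors are summable over $q$ by \eqref{eq:gamma}. This gives
\[
|\partial_\tau^p\phi|\le C(1+|\xi|)^p\prod_q\chi_q .
\]
The bound holds first for finite products, and passes to the limit because \eqref{eq:series} converges uniformly together with its first three derivatives. By Lemma~\ref{lem:decay}, $\E|\partial_\tau^p\phi|\le C(1+|\xi|)^{-2}$ for $p\le3$ and $|\tau|\le1/2$.

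On an interval of length one, $\sup|g|\le\int|g|+\int|g'|$. Hence the random variable
\[
K=\sum_{p=0}^2\int_{\mathbb R}\sup_{|\tau|\le1/2}|\partial_\tau^p\phi(\xi,\tau)|\,d\xi
\]
satisfies $\E K\le C$. By Fourier inversion, almost surely every $R_\tau$ has a continuous density $f(s,\tau)\ge0$ supported on $[0,1]$. This density is twice continuously differentiable in $\tau$, with $|\partial_\tau^pf|\le K$ for $p\le2$. Taking expectations for $p=0$ proves the last assertion.

We now use Glaeser's argument. For $|\tau|\le1/4$, put $\eta=-\partial_\tau f(s,\tau)/(4K)$, so that $|\eta|\le1/4$. Taylor's formula gives
\[
0\le f(s,\tau+\eta)\le f+\eta\,\partial_\tau f+\frac K2\eta^2=f-\frac7{32K}(\partial_\tau f)^2 .
\]
Thus $(\partial_\tau f)^2\le5Kf$, and $\sqrt f$ is Lipschitz in $\tau\in[-1/4,1/4]$ with constant $\sqrt{5K}/2$. Integrating over $s\in[0,1]$ gives $H^2(R_\tau,R_{-\tau})\le5K\tau^2$.
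\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tau=2m\epsilon\le1/4$. The networks $\pm\tau$ belong to $\mathcal C(d,\kappa)$, and their weights $w_1$ differ by $4\epsilon$. It suffices to show that $\TV<1/3$ when $t$ is at most the stated bounds. We give the observer the activations and selections of the sources $3,\dots,n-3$ during $[0,t)$. This \emph{side information} determines the opinions of all agents other than $1,2,y$. From now on, a reading means a reading of one of these three agents.

\emph{Step 1: independent clusters.} Let $L\ge1$ be an integer, and condition on the sampling pattern. Except with probability $3\rho L$, there is no reading up to time $L$; we assume this. Split the readings into clusters, cutting at every gap longer than $L$. To a cluster with first time $a$ and last time $a'$, attach the interval $[a-L,a')$. These intervals are disjoint.

For each cluster, form a stationary trajectory that uses the true draws on its interval and fresh independent draws elsewhere. Replace the readings of the cluster by readings of this trajectory.

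By Propositions~\ref{prop:forget} and \ref{prop:class}, the latter with $d=m$, an opinion and its replacement differ in mean by at most $\Delta_L=2^{1-c\beta L}$. The replacement has a bounded density: it is uniform for a source, and Lemma~\ref{lem:smooth} applies to $y$. For any $s>0$, the truncated values can differ only if the two opinions differ by more than $s$, or the replacement is within $s$ of $2^{-b}\mathbb Z$. This has probability at most $\Delta_L/s+C2^bs$. Optimizing over $s$ and averaging over the pattern, we find that the replacement changes the data with probability at most $Ct\rho(2^b\Delta_L)^{1/2}$.

Given the pattern, the modified data consist of independent components. There is one for each cluster, made of its readings and the side information on its interval. The remaining side information has a law that does not depend on $\tau$.

\emph{Step 2: one cluster.} We compare the laws of a component in the networks $\pm\tau$.
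\begin{itemize}
\item If $y$ is not read, the laws are equal, since $y$ affects no other agent.
\item If only $y$ is read, the laws are equal as well. Indeed, swapping all draws fixes the side information, and turns the listener's trajectory in network $\tau$ into its trajectory in network $-\tau$.
\item If $y$ is read exactly once, shift the time of that reading to $0$. The rest of the component is then $\mathcal H$-measurable. The variables generating $\mathcal H$ have the same law in both networks, so Lemma~\ref{lem:smooth} gives $H^2\le C\tau^2$ for this component.
\end{itemize}

\emph{Step 3: independent sampling.} A cluster with one reading contributes nothing. A cluster with two readings contributes at most $C\tau^2$ to $H^2$, and the expected number of such clusters is at most $Ct\rho^2L$. Any larger cluster contains three readings within $2L$ steps, and the probability that this occurs at all is at most $Ct\rho^3L^2$. Subadditivity of $H^2$ and Jensen's inequality give
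\begin{equation}\label{eq:final}
\TV\le C\Big(\rho L+t\rho(2^b\Delta_L)^{1/2}+\tau\sqrt{t\rho^2L}+t\rho^3L^2\Big).
\end{equation}

Take $L=\lceil C_1\ell/\beta\rceil$, with $C_1$ so large that $(2^b\Delta_L)^{1/2}\le\nu^2$. Suppose that $t$ is at most the right-hand side of \eqref{eq:low1}, with $c=c_2$. Let $c_3<1$ be a small constant.

If $\nu\ell\le c_3$, then $\rho=\beta\nu$ and $t\rho\le c_2\nu^{-2}$. The right-hand side of \eqref{eq:final} is then at most $C(c_3+c_2+\sqrt{c_2})$. If $\nu\ell>c_3$, then \eqref{eq:trivial} gives
\[
\TV\le t\beta\nu\le c_2/(\ell\nu)^2\le c_2/c_3^2 .
\]
Choosing $c_3$ and then $c_2$ small makes both bounds less than $1/3$. This proves \eqref{eq:low1}.

\emph{Step 4: intermittent observations.} A cluster made of one snapshot contains exactly one reading of $y$, and the expected number of such clusters is at most $t\rho$. A cluster with two or more snapshots occurs with probability at most $t\rho^2L$. So \eqref{eq:final} holds with its last two terms replaced by $\tau\sqrt{t\rho}+t\rho^2L$. Suppose that $t$ is at most the right-hand side of \eqref{eq:low2}, with $c=c_2$. The same two cases give $\TV\le C(c_3+c_2+\sqrt{c_2})$ and $\TV\le c_2/c_3$, respectively. This proves \eqref{eq:low2}.
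\end{proof}
\end{appendices}

\end{document}
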